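# Gradient Flow on Wide Convex Networks Can Memorize the Positive Examples of a Read-once DNF with Long Terms

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex ReLU networks trained from small initialization have been observed to recover the terms of a read-once DNF. This has been attributed to a bias of gradient flow (GF) against memorization and towards small norm. We exhibit a regime in which GF provably does the opposite.

Take $m$ uniform samples labeled by a read-once DNF on $D$ variables. Assume that its shortest term has between a large multiple of $\ln D$ and $D^{1/30}$ literals, so that a small fraction $p$ of the inputs is positive. Assume also that $D^7\le pm\le m^{1/3-\zeta}$ for a fixed $\zeta>0$. Let the width $r$ lie between $m^6$ and $2^D$, and let the scale of the Gaussian initialization lie between $m^4/r$ and $m^{-2}$.

We prove that, with high probability, GF drives the loss to zero and converges in direction to an explicit network. Up to a negligible remainder, this network has one neuron direction for each positive example, active on no other training point. It accepts at most a $p^{1-\zeta}$ fraction of the positive inputs, while every minimum norm network for the same sample accepts at least a $1-1/D$ fraction. At these widths and scales, GF can therefore fail with a number of positive examples that is exponential in the term length.

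## 1 INTRODUCTION

An overparameterized network can fit a sample in many ways, and its test performance depends on which one the optimizer selects. For homogeneous networks, once the loss is small enough, gradient flow (GF) selects a KKT point of a minimum norm problem [Lyu and Li, 2020, Ji and Telgarsky, 2020]. This suggests a way to explain generalization: show that memorizing networks are not KKT points, and that the best KKT points have the structure of the target.

Bronstein et al. [2022] carried out both steps for read-once DNFs under the uniform distribution. They used a *convex* network, that is, a one-hidden-layer ReLU network with all output weights fixed to one. Their first theorem excludes limits of GF in which a neuron is active on one training point and on no other point of the cube. Their second theorem shows that when the sample is the entire cube and the output bias is fixed, the nonzero neurons of a minimum norm network are the terms of the DNF. In their experiments, training from small Gaussian initialization finds these terms. They left open both the actual limit of GF and its sample complexity.

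Here we ask how far these results can be improved. Does GF also avoid neurons that are active on a single point of the *sample*? Does it generalize whenever the minimum norm network does?

We show that both answers are negative, for the same architecture, loss, input distribution and form of initialization. We consider DNFs whose terms are all long, so that positive examples are rare. We take the width to be at least a fixed power of the sample size, and the initialization scale to be small but much larger than the inverse of the width (Assumptions 4.1 and 4.2).

In this regime we follow GF from its random initialization to infinite time and identify the limit. Up to a negligible remainder, it is a sum of ReLUs, one for each positive training point. Each is the maximum margin separator of that point from the negative examples, and its weight vector is nearly a multiple of the point itself. This is essentially the network that Bronstein et al. [2022, Figure 1b] construct by hand to illustrate what training avoids.

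The limit rejects almost all positive inputs. If the shortest term has $k$ literals, this happens even with $(2^k/D)^{\alpha}$ positive examples, for any fixed $\alpha\in(0,1/2)$. A standard argument shows that $D^7$ positive examples suffice for the minimum norm network. The result covers $k=\Theta(\ln D)$, where the sample size and the width can both be polynomial in $D$.

## 2 RELATED WORK

The closest work is Bronstein et al. [2022]. Our result is consistent with their theorems: our neurons are also active on points outside the sample, and our sample is not the entire cube.

Vardi et al. [2022] show that the KKT point reached by GF need not be even a local optimum of the minimum norm problem. Glasgow et al. [2023] construct networks with large margin that do not generalize. We determine the KKT point that is reached with high probability from random initialization on a random noiseless sample, and we bound its test error from below. In the positive direction, Safran et al. [2022] derive generalization from the KKT conditions in one dimension. Chizat and Bach [2020] obtain global margin maximization for infinitely wide 2-homogeneous networks under convergence assumptions. The convex network is 1-homogeneous, and our proof relies on this: a large neuron does not move faster than a small one.

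Other failures of gradient methods have different causes. Holzmüller and Steinwart [2022] prove that training can stall at a bad local minimum, whereas here the loss tends to zero. Mehta et al. [2021] observe memorization under large initialization. Liang et al. [2025] connect rarely active neurons to the poor generalization of flat minima in regression. Analyses of entire trajectories are available for orthogonally separable and orthogonal data [Phuong and Lampert, 2021, Boursier et al., 2022], but our sample has neither property.

Training a separate SVM for each positive example is the exemplar SVM method of Malisiewicz et al. [2011], from which we take our terminology. Lemma B.1 uses the change of measure argument for random $\pm1$ polytopes that goes back to Dyer et al. [1992]. The splitting into an $\ell_1$ part and an $\ell_2$ part in Lemma B.3 follows the treatment of Rademacher sums by Montgomery-Smith [1990].

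## 3 PROBLEM FORMULATION

**Read-Once DNFs:** Let $\mu$ be the uniform distribution on $\{\pm1\}^D$. The target $f^*:\{\pm1\}^D\to\{\pm1\}$ is a disjunction of conjunctions, called terms, on disjoint sets of at least two variables. Negating a variable preserves both $\mu$ and the law of the initialization, so we assume that $f^*$ is monotone. Let $k$ be the size of the shortest term, and let $p=\mu(f^*=1)$. Then $2^{-k}\le p\le D2^{-k}$. We write $\mu_+$ and $\mu_-$ for $\mu$ conditioned on $f^*=1$ and on $f^*=-1$.

**Learning Setup:** The sample $S$ consists of $m$ independent pairs $(x,f^*(x))$ with $x\sim\mu$. Its positive and negative inputs form the multisets $S_+$ and $S_-$.

**Neural Architecture:** Write $\tilde x=(x,1)$ and $\sigma(z)=\max\{z,0\}$. A neuron is a vector $u=(w,b)\in\mathbb R^{D+1}$, and it is *active* on $x$ if $u\cdot\tilde x>0$. The network with parameters $\theta=(u_1,\dots,u_r,c)$ is
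$$N(x;\theta)=h(x;\theta)+c,\qquad h(x;\theta)=\sum_{i=1}^r\sigma(u_i\cdot\tilde x).$$
Its test error is $\mathrm{err}(\theta)=\mu\big(f^*(x)N(x;\theta)\le0\big)$. Norms without a subscript are Euclidean.

**Loss Minimization:** All parameters, including $c$, are trained on
$$L(\theta)=\frac1m\sum_{(x,y)\in S}\ln\big(1+\exp(-yN(x;\theta))\big).$$
A *GF trajectory* is a locally absolutely continuous curve with $\dot\theta\in-\partial^\circ L(\theta)$ for almost every $t\ge0$, where $\partial^\circ$ is the Clarke subdifferential. Trajectories exist but need not be unique. Our results hold for all of them.

**Norm Minimization:** The minimum norm problem is
$$\min\ \|\theta\|^2\quad\text{s.t.}\quad yN(x;\theta)\ge1\ \text{ for all }(x,y)\in S.\tag{1}$$
The network is piecewise linear and positively homogeneous in $\theta$, so the following known result applies.

**Theorem 3.1** (Lyu and Li [2020], Ji and Telgarsky [2020]). *If a GF trajectory satisfies $L(\theta(t_0))<(\ln2)/m$ for some $t_0$, then $\theta(t)/\|\theta(t)\|$ converges to a positive multiple of a KKT point of Eq. (1).*

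## 4 GRADIENT FLOW CAN MEMORIZE THE SAMPLE

We begin by describing the networks that GF will converge to.

**Definition 4.1.** *The* exemplar neuron *of $x\in S_+$ is the vector $u_x=(w_x,b_x)$ of least norm such that $u_x\cdot\tilde x\ge2$ and $u_x\cdot\tilde z\le0$ for all $z\in S_-$.*

The constraints are feasible, as the vector $(x,2-D)$ shows. Note that $u_x$ does not depend on the other positive examples.

**Definition 4.2.** *$\theta$ is a* $\gamma$-exemplar solution *if $c=-1$ and there are disjoint sets of neurons $I_x$, for $x\in S_+$, with two properties:*

1. *The neurons in $I_x$ are equal, and their sum is $\kappa_xu_x$ with $1-\gamma\le\kappa_x\le1$.*
2. *The norms of all remaining neurons sum to at most $\gamma/\sqrt{D+1}$.*

In particular, the remaining neurons contribute at most $\gamma$ to the output on any input.

We make two assumptions. The first involves constants $A$ and $\zeta$.

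**Assumption 4.1.** *$A\ln D\le k\le D^{1/30}$ and $D^7\le pm\le m^{1/3-\zeta}$.*

**Assumption 4.2.** *The width satisfies $m^6\le r\le2^D$. The initial weights $w_i$ are independent $\mathcal N(0,\varepsilon^2I)$ vectors with $m^4/r\le\varepsilon\le m^{-2}$. All biases, including $c$, start at zero.*

For example, the scale $\varepsilon=1/\sqrt r$ is allowed whenever $m^8\le r\le 2^D$. We can now state the main result.

**Theorem 4.1.** *For every $\zeta\in(0,1/3)$ and $\delta\in(0,1)$ there is a constant $A$ such that, under Assumptions 4.1 and 4.2, the following hold with probability at least $1-\delta$ over the sample and the initialization.*

1. *Along every GF trajectory the loss tends to zero, and $\theta(t)/|c(t)|$ converges to a KKT point $\theta^*$ of Eq. (1) that is an $m^{-\zeta}$-exemplar solution.*
2. *For every $x\in S_+$, the neuron $u_x$ is active on no training point other than $x$, and $\|w_x-2x/D\|_1\le\delta$.*
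3. *Every such limit satisfies $\mu_+\big(N(z;\theta^*)\ge0\big)\le p^{1-\zeta}$.*

Since $\|2x/D\|_1=2$, the second item says that the weights store the training point almost exactly.

We now outline the proof, which is given in Appendix B. The central object is the cone of neurons that are inactive on all negative examples,
$$\mathcal C=\{u:\ u\cdot\tilde z\le0\text{ for all }z\in S_-\}.$$

At initialization the output is large everywhere, so the positive examples exert almost no force. The loss on the negative examples is convex in $\theta$, and it drives every neuron into $\mathcal C$ in finite time. At that time, each positive example activates at least an $m^{-1-o(1)}$ fraction of the neurons.

From then on the neurons remain in $\mathcal C$ and $c$ decreases. To keep its margin, each positive example pulls on the neurons that it activates. A neuron pulled by a single point $x$ follows a curve in $\mathcal C$ whose direction tends to that of $u_x$. The main geometric step (Lemma B.5) shows that an independent positive point meets this *entire curve* with probability at most $m^{-1+o(1)}$.

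With $n$ positive examples, at most an $n^2m^{-2+o(1)}$ fraction of the neurons is therefore ever pulled by two points. We do not track these neurons, and some of them may find a term of the DNF. However, each receives at most $n$ times the largest pull of a single example. When $n^3\ll m$, they are too few to affect the limit.

## 5 NORM MINIMIZATION SUCCEEDS ON THE SAME SAMPLE

The failure in Theorem 4.1 is due to the dynamics, and not to a lack of data. The next proposition is a standard margin bound, proved in Appendix C by the sampling argument used by Barron [1993] and Schapire et al. [1998].

**Proposition 5.1.** *Under Assumptions 4.1 and 4.2, with $A$ large enough in terms of $\delta$, the following holds with probability at least $1-\delta$. Every global minimizer $\hat\theta$ of Eq. (1) satisfies $\mathrm{err}(\hat\theta)\le D^6/m\le p/D$.*

Combining the two results separates GF from norm minimization.

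**Corollary 5.1.** *For every $\alpha\in(0,1/2)$ and $\delta\in(0,1)$ there is a constant $A$ with the following property. Let $f^*$ be any read-once DNF with $A\ln D\le k\le D^{1/30}$. Let $m=\lfloor p^{-1-\alpha}\rfloor$ and $m^8\le r\le2^D$, and initialize as in Assumption 4.2 with $\varepsilon=1/\sqrt r$. Then, with probability at least $1-\delta$, every limit $\theta^*$ of GF and every global minimizer $\hat\theta$ satisfy*
$$\mathrm{err}(\theta^*)\ge(1-\delta)p,\qquad\mathrm{err}(\hat\theta)\le p/D.$$

*Proof.* We have $(2^k/D)^\alpha-1\le pm\le m^{\alpha/(1+\alpha)}$. For large $A$, Assumption 4.1 therefore holds with $\zeta=1/3-\alpha/(1+\alpha)$, and $p^{1-\zeta}\le\delta$. Apply Theorem 4.1 and Proposition 5.1 with $\delta/2$. □

The constant classifier $-1$ has error $p$, so the limit of GF is essentially no better than it. In particular, at these widths and scales, no sample size bound $\mathrm{poly}(D)\cdot\mathrm{err}^{-\beta}$ with $\beta<3/2$ holds for the limit of GF. The bound for the global minimizers has $\beta=1$.

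## 6 CONCLUSIONS

We determined the limit of GF for wide convex networks trained on read-once DNFs with long terms, under Assumptions 4.1 and 4.2. The limit stores the positive examples one by one, although the minimum norm network generalizes from the same sample. The theorem that GF does not memorize thus becomes false when "one point of the cube" is replaced by "one point of the sample". Likewise, a description of the global minimizers need not describe what GF learns.

The result has three limitations. (1) Positive inputs are rare, so the failure is in recall and the absolute test error is small. (2) The widths are far larger than in the experiments of Bronstein et al. [2022], and initialization scales below $m^4/r$ are not covered. (3) We describe the limit of training and make no claim about early stopping.

We do not know whether the exponent $3/2$ is optimal, or whether a similar failure occurs for balanced read-once DNFs.

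## A GRADIENT FLOW - BASIC FACTS

Statements about derivatives hold for almost every time. A GF trajectory satisfies
$$\dot u_i=\frac1m\sum_{(x,y)\in S}y\lambda_xg_{ix}\tilde x,\qquad\dot c=\frac1m\sum_{(x,y)\in S}y\lambda_x,\qquad\lambda_x=\frac1{1+\exp(yN(x;\theta))}.\tag{2}$$
Here $g_{ix}\in[0,1]$ equals $1$ if $u_i\cdot\tilde x>0$ and $0$ if $u_i\cdot\tilde x<0$. Put $\nu=1/(1+\exp(-c))$. Every $x\in S_-$ has $\lambda_x\ge\nu$, with equality if all neurons lie in $\mathcal C$.

**Lemma A.1.** *On a time interval where $\sqrt{D+1}\sum_{x\in S_+}\lambda_x\le\nu/2$, the distance from any neuron to $\mathcal C$ decreases at rate at least $\nu/(2m)$ while it is positive. In particular, a neuron in $\mathcal C$ remains there.*

*Proof.* Let $v$ be the projection of the neuron $u$ on $\mathcal C$, and let $d=\|u-v\|$. For $x\in S_-$ we have $g_x\,\tilde x\cdot(u-v)\ge\sigma(u\cdot\tilde x)$. Lowering the bias shows that $d\le\max_{x\in S_-}\sigma(u\cdot\tilde x)$. Hence
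$$d\,\dot d=(u-v)\cdot\dot u\le-\frac{\nu d}m+\frac{d\sqrt{D+1}}m\sum_{x\in S_+}\lambda_x\le-\frac{\nu d}{2m}.\qquad\square$$

We use two standard facts from convex analysis.

First, the subgradient flow of a proper lower semicontinuous convex function exists and is unique from every point of its domain. The distance between two of its solutions is nonincreasing [Brézis, 1973].

Second, let $\mathrm{Nor}(u)$ be the normal cone of $\mathcal C$ at $u$. It is generated by the vectors $\tilde z$ with $z\in S_-$ and $u\cdot\tilde z=0$. Suppose that a curve in $\mathcal C$ satisfies $\dot u=F-\chi$ with $\chi\in\mathrm{Nor}(u)$. Then $\chi\cdot\dot u=0$, because $s\mapsto\chi(t)\cdot u(s)$ is maximal at $s=t$. Consequently
$$\|\dot u\|^2=F\cdot\dot u,\qquad\|\dot u\|\le\|F\|,\qquad\|\chi\|\le\|F\|.\tag{3}$$

## B PROOF OF THEOREM 4.1

After fixing conventions (Section B.1), we study the cone $\mathcal C$ (Section B.2) and the motion of one neuron in it (Section B.3). We then analyze training on the negative examples alone (Section B.4) and count the neurons that meet the positive examples (Section B.5). Sections B.6 and B.7 treat the actual trajectory and its limit.

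### B.1 CONVENTIONS

Fix $\zeta$ and $\delta$. It suffices to show that the conclusions hold with probability $1-o(1)$, abbreviated w.h.p., along every sequence of instances that satisfy the assumptions with $A\to\infty$. Along such a sequence, $D\to\infty$ and $k/\ln D\to\infty$.

Each $o(1)$ below is a deterministic sequence, uniform over the neurons, points and times to which it is applied. An $o(1)$ in the conclusion of a lemma may depend on those in its hypothesis.

Put $\tau=\sqrt{2\ln m}$. Assumption 4.1 gives
$$2^k\le m\le2^{3k/2},\qquad D=m^{o(1)},\qquad\tau\asymp\sqrt k=O(D^{1/60}),\qquad\mu_-\le2\mu,\qquad\mu_+\le m\mu.$$

Let $n=|S_+|$. W.h.p. $1\le n\le2pm\le2m^{1/3-\zeta}$. We condition on labels for which this holds. The training inputs are then independent, with laws $\mu_+$ and $\mu_-$.

The cube has at most $2^{D^2}$ subsets that are halfspaces. By Bernstein's inequality and a union bound, w.h.p. every halfspace $H$ satisfies
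$$\left|\frac{|S_-\cap H|}{|S_-|}-\mu_-(H)\right|\le\frac{\mu_-(H)}D+\frac{D^4}m.\tag{4}$$
This event depends only on $S_-$, and all deterministic statements below assume it.

A unit vector $e\in\mathbb R^D$ is *flat* if $\|e\|_\infty\le D^{-1/3}$. For $x$ in the cube, $\hat x=x/\sqrt D$ is flat.

### B.2 THE CONE OF INACTIVE NEURONS

The first two lemmas compare $\mathcal C$ with the cone $\{(w,b):\tau\|w\|\le-b\}$. Let $\eta_0=(10\tau+5\ln D)/\ln m$, so that $20/\tau\le\eta_0=o(1)$.

**Lemma B.1.** *Let $\eta_0\le\eta\le1/4$, and let $v\in\mathbb R^D$ satisfy $\|v\|_\infty\le\sqrt\eta$ and $\|v\|\le(1-\eta)\tau$. Then $w\cdot v\le-b$ for every $(w,b)\in\mathcal C$. In particular, $b\le0$ and*
$$(1-\eta_0)\,\tau\,w\cdot e\le|b|\quad\text{for every flat }e.\tag{5}$$

*Proof.* The case $w=0$ is clear. Otherwise, let $\pi$ be the product distribution on the cube with mean $v$.

Since $|v_j|\le1/2$, the centered variable $Z=w\cdot(x-v)$ satisfies $\mathbb E_\pi Z^4\le3(\mathbb E_\pi Z^2)^2$. Hölder's inequality gives $(\mathbb E_\pi\sigma(Z))^2=(\mathbb E_\pi|Z|)^2/4\ge\mathbb E_\pi Z^2/12$. By Cauchy–Schwarz, $\pi(Z>0)\ge1/12$. We also have $\pi(f^*=1)\le D(3/4)^k=o(1)$.

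The log-likelihood ratio of $\pi$ to $\mu$ is $\sum_j\ln(1+v_jx_j)$. Under $\pi$, its mean is at most $\sum_jv_j^2(1+v_j^2)/2\le(1-\eta)\ln m$, and its variance is at most $2\tau^2$. It therefore exceeds $(1-\eta)\ln m+10\tau$ with probability at most $1/50$. Since $1/12-1/50-o(1)\ge1/20$,
$$\mu_-(w\cdot x>w\cdot v)\ge\tfrac1{20}\exp\big(-(1-\eta)\ln m-10\tau\big)\ge\frac{D^5}{20m}.$$
By Eq. (4), some $x\in S_-$ has $w\cdot v<w\cdot x\le-b$.

The last two claims follow by taking $v=0$ and $v=(1-\eta_0)\tau e$. □

**Definition B.1.** *A subspace $V\subseteq\mathbb R^D$ is* clear *if $\mathrm{dist}\big((e,-\tau),\mathcal C\big)\le3/\tau$ for every unit vector $e\in V$.*

**Lemma B.2.** *A fixed subspace of dimension at most two is clear with probability at least $1-m^{-5}$ over $S_-$.*

*Proof.* Let $\Pi$ be the projection on the subspace. For $s\ge1$, apply Hoeffding's inequality to $O(s)$ directions at angular spacing $1/s$. This gives $\mu_-(\|\Pi x\|>s)=O(s)\exp(-s^2/2)$.

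Let $G$ consist of the negative examples with $\|\Pi x\|>\tau+1$. Each example belongs to $G$ with probability at most $1/m$, so $\Pr(|G|\ge j)\le1/j!$. With probability at least $1-m^{-5}$, the following therefore hold:

- $|G|\le\tau^2$.
- $\|\Pi x\|\le4\tau$ for all $x\in S_-$.
- $|x\cdot z|\le4\tau\sqrt D$ for any two different examples of $S_-$ (by Hoeffding's inequality).

Put $q=(4\tau/D)\sum_{x\in G}x$. Then $\|q\|\le4\tau^3/\sqrt D\le1/\tau$. For every $z\in S_-$, the number $q\cdot z$ is within $16\tau^4/\sqrt D\le1$ of $4\tau\mathbf 1[z\in G]$. Hence $(e-q)\cdot z\le\tau+2$ for every unit vector $e$ in the subspace. The point $\big(\frac\tau{\tau+2}(e-q),-\tau\big)$ thus lies in $\mathcal C$, and it is within $3/\tau$ of $(e,-\tau)$. □

**Definition B.2.** *A neuron $(w,b)$ with $b<0$ is* round *around a flat vector $e$ if $\tau w/|b|=e+q_1+q_2$ with $\|q_1\|_1=o(\tau)$ and $\|q_2\|=o(1)$.*

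**Lemma B.3.** *Let $u=(w,b)$ with $b<0$.*

1. *If $u$ is round, then $\mu_+\big(u\cdot\tilde z\ge-o(|b|)\big)\le m^{-1+o(1)}$.*
2. *If $u\in\mathcal C$ and $w\cdot e\ge(1-o(1))|b|/\tau$ for a flat $e$, then $u$ is round around $e$.*

*Proof.* Rescale so that $b=-\tau$.

**Property 1:** The event implies $(e+q_2)\cdot z\ge(1-o(1))\tau$. Condition on $z$ satisfying a given term of size at most $4k$. The fixed coordinates contribute at most $4kD^{-1/3}+2\sqrt k\,\|q_2\|=o(\tau)$. By Hoeffding's inequality, the conditional probability of the event is at most $m^{-1+o(1)}$.

There are at most $D$ terms, each of $\mu$-measure at most $p$. The terms longer than $4k$ have total $\mu_+$-measure at most $D2^{-3k}\le D/m^2$. Summing over the terms proves the claim.

**Property 2:** Choose $\eta=o(1)$ with $\eta\ge\eta_0$ and $w\cdot e\ge1-\eta$. By Eq. (5), $|w\cdot e-1|\le2\eta$. Let
$$Y=\{v:\ \|v\|_\infty\le\sqrt\eta/2,\ \ \|v\|\le\sqrt\eta\,\tau\}.$$
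For $v\in Y$, put $v^\perp=v-(v\cdot e)e$. The vector $(1-2\eta)\tau e+v^\perp$ has $\ell_\infty$ norm at most $\sqrt\eta/2+2\tau D^{-1/3}\le\sqrt\eta$. Its squared norm is at most $\tau^2((1-2\eta)^2+\eta)\le\tau^2(1-\eta)^2$.

Lemma B.1 gives $w\cdot v^\perp\le3\eta\tau$, and so $(w-e)\cdot v\le4\eta\tau$ for all $v\in Y$. The support function of an intersection of two norm balls is the infimal convolution of their support functions. Thus $w-e=q_1+q_2$ with
$$\tfrac12\sqrt\eta\,\|q_1\|_1+\sqrt\eta\,\tau\|q_2\|\le4\eta\tau.\qquad\square$$

### B.3 A NEURON PULLED BY ONE EXAMPLE

For a positive point $x$, put $X=\tilde x/\sqrt D$ and let $P_x$ be the projection of $X$ on $\mathcal C$. For $u\in\mathcal C$, let $U(a)=U_x(a;u)$ be the solution of
$$U'\in X-\mathrm{Nor}(U),\qquad U(0)=u.$$
This is a convex subgradient flow, and $U_x(\rho a;\rho u)=\rho\,U_x(a;u)$ for $\rho>0$.

The ray $aP_x$ is the solution that starts at $0$. Moreover, $U'\cdot P_x\ge X\cdot P_x=\|P_x\|^2$, so $\|U'\|\ge\|P_x\|$. With Eq. (3), we obtain
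$$\|U(a)-aP_x\|\le\|u\|,\qquad(X\cdot U)'\ge\|P_x\|^2.\tag{6}$$

**Lemma B.4.** *If $\mathrm{span}(x)$ is clear, then $P_x$ is round around $\hat x$. Its norm and the absolute value of its bias are both $(1+o(1))/\tau$. Furthermore,*
$$u_x=\frac{2P_x}{\sqrt D\,\|P_x\|^2},\qquad\|w_x-2x/D\|_1=o(1).$$

*Proof.* The maximum of $X\cdot v$ over unit vectors $v\in\mathcal C$ equals $\|P_x\|$, and it is attained in the direction of $P_x$. This gives the formula for $u_x$.

By Eq. (5), the maximum is at most $(1+o(1))/\tau$. A point of $\mathcal C$ near $(\hat x,-\tau)$ gives the matching lower bound.

Write $P_x=(w,b)$. Then $w\cdot\hat x\ge X\cdot P_x=\|P_x\|^2$. Eq. (5) and $|b|\le\|P_x\|$ now give $|b|=(1+o(1))/\tau$, and Lemma B.3 gives roundness. Finally, $w_x=(2+o(1))D^{-1/2}(\hat x+q_1+q_2)$ with $\|q_1\|_1+\|q_2\|_1=o(\sqrt D)$. □

**Lemma B.5.** *Let $e$ be a unit vector with $\|e\|_\infty\le D^{-0.4}$ and $|e\cdot x|\le4\tau$, and assume that $\mathrm{span}(e,x)$ is clear. Let $u\in\mathcal C$ satisfy $\|u-(e,-\tau)\|=o(1)$. Then*
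$$\mu_+\big(U_x(a;u)\cdot\tilde z\ge-1\text{ for some }a\ge0\big)\le m^{-1+o(1)}.$$

*Proof.* We first show that every $U(a)=(w(a),b(a))$ is round and has $|b(a)|\ge(1-o(1))\tau$.

**Small $a$:** Let $e_0$ be the normalized component of $e$ orthogonal to $x$. Define
$$e(a)=\frac{e_0}{\cosh a}+\tanh(a)\,\hat x,\qquad\Delta(a)=U(a)-(e(a),-\tau).$$
Each $e(a)$ is a flat unit vector in the clear subspace, and $\|\Delta(0)\|=o(1)$. Differentiation gives $e'(a)=\hat x-\tanh(a)e(a)$. Writing $U'=X-\chi$, we get
$$\tfrac12(\|\Delta\|^2)'=-\chi\cdot\Delta+\tanh(a)\big(w\cdot e(a)-1\big)+\frac{b+\tau}{\sqrt D}.$$
The first term is at most $\|\chi\|\,\mathrm{dist}\big((e(a),-\tau),\mathcal C\big)\le6/\tau$. While $\|\Delta\|\le1$, the second term is at most $o(1)$ by Eq. (5), and the third is at most $D^{-1/2}$.

Thus there is $\eta=o(1)$, which we take to be at least $1/\tau$, such that $\|\Delta(a)\|^2\le\eta(1+a)$ for all $a\le a_0:=\eta^{-1/2}$. This proves the claim on $[0,a_0]$.

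**Large $a$:** Since $a_0\to\infty$, we have $X\cdot U(a_0)=1-o(1)$. Also $a_0=o(\tau^2)$. For $a\ge a_0$, Eq. (6) and Lemma B.4 give
$$w(a)\cdot\hat x\ge X\cdot U(a)\ge(1-o(1))\Big(1+\frac a{\tau^2}\Big),$$
$$|b(a)|\le\|u\|+a\|P_x\|\le(1+o(1))\,\tau\Big(1+\frac a{\tau^2}\Big).$$
Eq. (5) gives the lower bound on $|b(a)|$, and Lemma B.3 shows that $U(a)$ is round around $\hat x$.

**Union over $a$:** Suppose that $U(a)\cdot\tilde z\ge-1$. If $a\le D$, then $\|U'\|\le2$ implies that $U(a')\cdot\tilde z\ge-2$ for some multiple $a'$ of $1/D$ in $[0,D]$. If $a>D$, then Eq. (6) gives $P_x\cdot\tilde z\ge-O(\tau/\sqrt D)=-o(1/\tau)$. Apply Lemma B.3 to these $D^2+2=m^{o(1)}$ round neurons. □

### B.4 TRAINING ON THE NEGATIVE EXAMPLES

Let $L_-$ be the part of $L$ that comes from $S_-$. It is convex in $\theta$, because $N$ is convex in $\theta$ and the loss of a negative example is convex and increasing in $N$.

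The *reference flow* $\bar\theta(t)$ is the subgradient flow of $L_-$ from the given initialization. It is independent of the positive inputs. It satisfies Eq. (2) and Lemma A.1 with the positive examples omitted.

Write $w_i(0)=R_ie_i$ with $\|e_i\|=1$. Since $r\le2^D$, Gaussian concentration shows that w.h.p. all $R_i\le3\varepsilon\sqrt D$. We assume this from now on. Put
$$T=24m\varepsilon\sqrt D\le1.$$
On $[0,T]$ we have $\bar c\ge-1$, and hence $\nu\ge1/4$. By Lemma A.1, all $\bar u_i(T)$ lie in $\mathcal C$.

We compare the reference flow with a Gaussian flow. Let $\varphi$ and $Q$ be the standard normal density and upper tail, and define
$$\Phi(u)=\frac1m\sum_{x\in S_-}\sigma(u\cdot\tilde x),\qquad\Psi(w,b)=\mathbb E_{g\sim\mathcal N(0,I)}\,\sigma(w\cdot g+b).$$

We need the following case of the moderate deviation theorem of Jing et al. [2003]. For a unit vector $w$ and $0\le s\le1/\|w\|_3$,
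$$\mu(w\cdot x\ge s)=Q(s)\Big(1+O\big((1+s)^3\|w\|_3^3\big)\Big),\tag{7}$$
with an absolute implied constant. Their theorem concerns self-normalized sums, and here the normalizer equals one.

**Lemma B.6.** *Let $u=(w,b)$ with $w\ne0$. Suppose that $s=-b/\|w\|$ satisfies $s\ge0$ and $Q(s)\ge D^9/m$. Suppose also that $w/\|w\|$ is within $D^{-0.14}$ of a unit vector $e$ with $\|e\|_\infty\le D^{-0.4}$. Then $\Phi(u)=(1+O(D^{-0.35}))\Psi(u)$.*

*Proof.* Assume $\|w\|=1$. Then $\|w\|_3^3=O(D^{-0.4})$ and $s\le\tau$. Moreover,
$$\Psi(u)=\int_s^\infty Q\asymp\frac{\exp(-s^2/2)}{(1+s)^2},\qquad\Psi(u)\ge\frac{D^8}m.$$
Integrate Eq. (7) over $[s,2\tau]$, and use Hoeffding's inequality beyond $2\tau$. This gives $\mathbb E_\mu\,\sigma(u\cdot\tilde x)=(1+O(D^{-0.35}))\Psi(u)$.

Setting $k$ variables of a term to $1$ changes $w\cdot x$ by at most $2kD^{-0.4}+2\sqrt kD^{-0.14}\le1/\tau$. The positive inputs therefore contribute at most
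$$D2^{-k}\,\mathbb E_\mu\,\sigma(w\cdot x-s+1/\tau)=O\big(D2^{-k}\exp(-s^2/2)\big)\le\Psi(u)/D$$
to this expectation. Hence the same estimate holds under $\mu_-$.

Finally, integrate Eq. (4) over the halfspaces $\{w\cdot x>s+v\}$ with $0\le v\le\sqrt D$. Since $|S_-|/m=1-O(p)$, this adds a relative error $O(1/D)$ and an absolute error at most $D^{4.5}/m$. □

**Lemma B.7.** *W.h.p. all but $rm^{-2}$ neurons are* tracked*, in the following sense. They satisfy $\|e_i\|_\infty\le D^{-0.4}$, and for all $t\in[0,T]$,*
$$\bar u_i(t)=\rho_i(t)\big[(e_i,-s_i(t))+\xi_i(t)\big],$$
*where $\rho_i(t)\ge\varepsilon$, $\ 0\le s_i(t)\le s_i(T)=\tau$, and $\|\xi_i(t)\|=o(1)$. These quantities depend only on $S_-$ and the initialization.*

*Proof.* Let $\Phi_t(u)=\frac1m\sum_{x\in S_-}\lambda_x(t)\sigma(u\cdot\tilde x)$, with the weights $\lambda_x(t)$ of the reference flow. Then $\Phi_t\le\Phi$ and $\dot{\bar u}_i\in-\partial\Phi_t(\bar u_i)$. Put
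$$T_1=\frac{\varepsilon m}{D^{10}},\qquad E_i=\int_0^{T_1}(\Phi-\Phi_t)(\bar u_i(t))\,dt.$$

**Exceptional neurons:** For $x\in S_-$ we have $(1-\lambda_x)h(x)\le h(x)\exp(1-h(x))\le1$. Hence $\sum_iE_i\le T_1$, and at most $m/\varepsilon\le rm^{-3}$ neurons have $E_i>\varepsilon^2$. Discard them.

Discard also the neurons with $R_i<\varepsilon\sqrt D/2$, with $\|e_i\|_\infty>D^{-0.4}$, or with $\mathrm{span}(e_i)$ not clear. By Gaussian tail bounds and Lemma B.2, their expected number is at most $2rm^{-5}$. W.h.p. we have discarded at most $rm^{-2}$ neurons in total. Fix a remaining neuron and drop its index.

**The Gaussian flow:** The solution of $\dot v=-\nabla\Psi(v)$ with $v(0)=(Re,0)$ has the form $v=\rho\,(e,-s)$, where
$$\dot\rho=-\varphi(s),\qquad\frac d{dt}(\rho s)=Q(s),\qquad\dot s=\frac{Q(s)+s\varphi(s)}\rho.$$
The derivative $d\ln\rho/ds$ is bounded, $\rho s$ is increasing, and $\|v\|\le R$. It follows that $\rho\asymp R/(1+s)$. Integrating $dt/ds$ then gives $t\asymp R/(s^4Q(s))$ for $s\ge1$.

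At time $T_1$ we thus have $s\to\infty$ and $s^4Q(s)\asymp D^{10.5}/m$. Therefore $(1-o(1))\tau\le s(T_1)\le\tau$, and $Q(s)\ge D^{10}/m$ throughout $[0,T_1]$.

**The interval $[0,T_1]$:** Suppose that $\|\bar u-v\|\le RD^{-1/6}$ up to the current time. Then the direction of the weights of $\bar u$ differs from $e$ by $O(\tau D^{-1/6})\le D^{-0.14}$. Its threshold $-b/\|w\|$ is nonnegative and differs from $s$ by $O(\tau^2D^{-1/6})=o(1/\tau)$. Lemma B.6 therefore applies to both $\bar u$ and $v$. By convexity of $\Phi_t$ and $\Psi$,
$$\begin{aligned}\frac12\frac d{dt}\|\bar u-v\|^2&\le\Phi_t(v)-\Phi_t(\bar u)+\Psi(\bar u)-\Psi(v)\\&\le O(D^{-0.35})\big(\Psi(v)+\Phi(\bar u)\big)+(\Phi-\Phi_t)(\bar u).\end{aligned}$$
By homogeneity, $\frac d{dt}\|v\|^2=-2\Psi(v)$ and $\frac d{dt}\|\bar u\|^2=-2\Phi_t(\bar u)$. The integrals of $\Psi(v)$ and $\Phi_t(\bar u)$ are thus at most $R^2/2$. Using $E\le\varepsilon^2\le4R^2/D$, we obtain
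$$\|\bar u-v\|^2=O(D^{-0.35})R^2=o(R^2D^{-1/3}).$$
By continuity, the supposed bound holds on all of $[0,T_1]$. This gives the required representation on that interval.

**The interval $[T_1,T]$:** Let $\rho_*=\rho(T_1)s(T_1)/\tau\ge\varepsilon$. The point $\rho_*(e,-\tau)$ is within $o(\rho_*)$ of $\bar u(T_1)$. Since $\mathrm{span}(e)$ is clear, it is also within $o(\rho_*)$ of a point $v_*\in\mathcal C$. The point $v_*$ minimizes every $\Phi_t$, so $\|\bar u(t)-v_*\|$ is nonincreasing. Hence $\|\bar u(t)-\rho_*(e,-\tau)\|=o(\rho_*)$ for all $t\ge T_1$. □

### B.5 PRIVATE AND SHARED NEURONS

**Lemma B.8.** *W.h.p., for every $x\in S_+$ there are at least $rm^{-1-o(1)}$ neurons that satisfy $\bar u_i(t)\cdot\tilde x\ge\varepsilon$ for all $t\in[0,T]$.*

*Proof.* Choose $\omega=o(1)$ with $\omega\ge\tau^{-1/2}$ such that $\|\xi_i(t)\|\le\omega^2$ for all tracked neurons.

Given $x$, the variables $e_i\cdot x$ are independent copies of $\sqrt D\,g_1/\|g\|$, where $g\sim\mathcal N(0,I)$. Each is at least $(1+2\omega)\tau$ with probability at least
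$$Q\big((1+\omega)(1+2\omega)\tau\big)-\exp(-\omega^2D/2)=m^{-1-o(1)}.$$
By a Chernoff bound, w.h.p. every $x\in S_+$ has at least $rm^{-1-o(1)}$ such neurons.

Take a grid in $[0,T]$ with spacing $\varepsilon/(D+1)$. It has at most $m^2$ points. For a tracked neuron, $\xi_i$ is independent of $x$. By Hoeffding's inequality and $\mu_+\le m\mu$, the probability that $|\xi_i(t)\cdot\tilde x|>\omega\tau$ at some grid point is at most
$$2m^3\exp\big(-\tau^2/(8\omega^2)\big)\le m^{-5}.$$
By Markov's inequality, w.h.p. this happens for at most $rm^{-2}$ pairs $(i,x)$.

Remove these pairs and the untracked neurons. For each $x$, at least $rm^{-1-o(1)}$ of the neurons found above remain. They satisfy $\bar u_i(t)\cdot\tilde x\ge\omega\tau\varepsilon\ge2\varepsilon$ on the grid. The claim follows because this quantity is $(D+1)$-Lipschitz in $t$. □

**Definition B.3.** *A point $x$* touches *$u$ if $u\cdot\tilde x\ge-\varepsilon$. Neuron $i$ is:*

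- idle*, if no positive example touches $\bar u_i(T)$;*
- private *to $x\in S_+$, if $x$ touches $\bar u_i(T)$ and no other positive example touches $U_x(a;\bar u_i(T))$ for any $a\ge0$;*
- shared*, otherwise.*

*A neuron private to $x$ is* firm *if $\bar u_i(T)\cdot\tilde x\ge\varepsilon$.*

Let $n_0$ be the smallest number of firm neurons of any positive example, and let $n_1$ be the number of shared neurons.

**Lemma B.9.** *W.h.p. $\mathrm{span}(x)$ is clear for every $x\in S_+$, and*
$$n_0\ge m^{4.5},\qquad\frac{n\,n_1}{n_0}\le m^{-3\zeta+o(1)}.\tag{8}$$

*Proof.* The first claim follows from Lemma B.2.

Discard the untracked neurons. Discard also each neuron $i$ for which some $x\in S_+$ has $|e_i\cdot x|>4\tau$ or has $\mathrm{span}(e_i,x)$ not clear. For one pair $(i,x)$, these two events have probabilities at most $2m^{-16}$ and $m^{-5}$. W.h.p. we discard at most $2rm^{-2}$ neurons.

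Condition on $S_-$ and the initialization, and fix a tracked neuron and two different positive examples $x,z$. The neuron $\bar u_i(T)$ is round, and its bias has absolute value at least $(1-o(1))\tau\varepsilon$. By Lemma B.3, $x$ touches it with probability at most $m^{-1+o(1)}$.

Condition further on any $x$ that does not cause the neuron to be discarded. Apply Lemma B.5 after dividing by $\rho_i(T)\ge\varepsilon$. It shows that $z$ touches the curve $U_x(\cdot\,;\bar u_i(T))$ with probability at most $m^{-1+o(1)}$.

Summing over $i,x,z$ and using Markov's inequality gives $n_1\le rn^2m^{-2+o(1)}$ w.h.p. Every neuron counted in Lemma B.8 is firm for that example or shared. Since $n^2\le 4m^{2/3}$, we get $n_0\ge rm^{-1-o(1)}$. Now use $r\ge m^6$ and $n^3\le8m^{1-3\zeta}$. □

### B.6 THE ACTUAL TRAJECTORY

Assume the events above, and fix any GF trajectory $\theta(t)$.

**Lemma B.10.** *At time $T$ we have $\|\theta-\bar\theta\|\le\exp(-m)$ and $-1\le c<0$. All neurons lie in $\mathcal C$, and $N(x;\theta)\ge m^2$ for all $x\in S_+$.*

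*Proof.* By Lemma B.8 and $\varepsilon r\ge m^4$, we have $N(x;\bar\theta(t))\ge2m^2$ for all $x\in S_+$ and $t\le T$. The map $\theta\mapsto N(x;\theta)$ has Lipschitz constant at most $\sqrt{r(D+1)+1}\le2^D$, and $m\ge D^7$.

As long as $\|\theta-\bar\theta\|\le\exp(-m)$, we therefore have $N(x;\theta)\ge m^2$ on $S_+$. The positive examples then contribute a vector of norm at most $2^D\exp(-m^2)$ to $\dot\theta$. By monotonicity of $\partial L_-$, the distance $\|\theta-\bar\theta\|$ grows at most at this rate. Since $T\le1$, the bound holds throughout $[0,T]$.

On this interval $-1\le\dot c<0$, so $\nu\ge1/4$ and the hypothesis of Lemma A.1 holds. That lemma places all neurons in $\mathcal C$ by time $T$. □

For $t\ge T$ and $x\in S_+$, define
$$a_x(t)=\frac{\sqrt D}m\int_T^t\lambda_x,\qquad M(t)=\min_{z\in S_+}\big(h(z;\theta(t))+2c(t)\big).$$

**Lemma B.11.** *For all $t\ge T$:*

1. *All neurons lie in $\mathcal C$, $\ M(t)\ge3\ln m$, and $-\nu\le\dot c\le-\nu/2$.*
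2. *Idle neurons do not move.*
3. *A neuron private to $x$ rests until some time $t_i\in[T,\infty]$, and afterwards equals $U_x\big(a_x(t)-a_x(t_i);u_i(T)\big)$. For firm neurons, $t_i=T$.*

*Proof.* Consider the maximal interval starting at $T$ on which $c\le0$ and $M\ge3\ln m$. We prove the three properties there, and then show that the interval is unbounded.

**Property 1:** For $x\in S_+$ we have $\lambda_x\le\exp(c-M)\le2\nu m^{-3}$. By Lemma A.1, all neurons remain in $\mathcal C$. Every negative example then has weight $\nu$, which gives the bounds on $\dot c$.

It follows that Eq. (3) applies to each neuron, with $F=\frac1m\sum_{x\in S_+}\lambda_xg_{ix}\tilde x$.

**Property 2:** Since $\varepsilon\ge2^{-D}$, a change of norm $\exp(-m)$ in a neuron changes each $u\cdot\tilde x$ by less than $\varepsilon/2$. An idle neuron thus has $u_i(T)\cdot\tilde x<-\varepsilon/2$ for all $x\in S_+$. Then $F=0$, and the neuron does not move.

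**Property 3:** Let $i$ be private to $x$. As long as $u_i\cdot\tilde z<0$ for all other positive examples $z$, Eq. (3) gives
$$\|\dot u_i\|^2=\frac{\lambda_xg_{ix}}m\,\tilde x\cdot\dot u_i.$$
Thus $u_i\cdot\tilde x$ is nondecreasing. The right side vanishes at almost every time with $u_i\cdot\tilde x\le0$, so the neuron rests until it becomes active on $x$. From then on $g_{ix}=1$, and the stated formula follows from the uniqueness of $U_x$.

The curve $U_x(\cdot\,;u_i(T))$ stays within $\exp(-m)$ of $U_x(\cdot\,;\bar u_i(T))$. Hence $u_i\cdot\tilde z<-\varepsilon/2$ for all other positive examples, and the description remains valid on the whole interval. Firm neurons are already active at time $T$.

**The interval is unbounded:** Let $x$ attain the minimum in $M$, so that $\lambda_x$ is the largest weight in $S_+$. We bound the contribution of each kind of neuron to $\frac d{dt}h(x)$.

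- A firm neuron of $x$ contributes at least $D\|P_x\|^2\lambda_x/m\ge\lambda_x/m$, by Eq. (6) and Lemma B.4.
- A shared neuron contributes at least $-(D+1)n\lambda_x/m$, by Eq. (3).
- Every other neuron contributes a nonnegative amount.

By Eq. (8), at almost every time,
$$\dot M\ge\frac{n_0\lambda_x}{2m}-2\nu.$$
If $M\le3\ln m+1$, then $\lambda_x\ge\frac12\exp(c-M)\ge\nu/(6m^3)$. Since $n_0\ge m^{4.5}$, this gives $\dot M>0$. As $M(T)\ge m^2-1$, the function $M$ never falls below $3\ln m+1$. Also $c\le c(T)<0$. The interval therefore has no finite endpoint. □

### B.7 FINISHING THE PROOF OF THEOREM 4.1

**Convergence:** By Lemma B.11, $\dot c\le-\exp(c)/4$, so $c\to-\infty$. For $t\ge T$, the negative examples have margin $|c|$, and the positive examples have margin at least $|c|+3\ln m$. Hence $L\to0$, and Theorem 3.1 gives convergence in direction to a KKT point $\theta^*$.

The smallest margin of a KKT point is $1$, since otherwise all multipliers vanish and the point is $0$. The smallest margin of $\theta(t)$ is $|c(t)|$. Therefore $\theta(t)/|c(t)|\to\theta^*$ and $c^*=-1$.

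**Structure of the limit:** Idle neurons are zero in $\theta^*$. Applying Eq. (6) to a firm neuron shows that the limit $\beta_x=\lim a_x(t)/|c(t)|$ exists. In $\theta^*$, each neuron private to $x$ equals $\beta_xP_x$ or $0$, and the firm ones equal $\beta_xP_x$.

Feasibility gives $h(x;\theta^*)\ge2$. If the inequality is strict, then $\lambda_x\le\exp((1+\gamma)c)$ for some $\gamma>0$ and all large $t$. Since $\dot c\le-\exp(c)/4$, the function $a_x$ is then bounded, and $\beta_x=0$.

So either $\beta_x=0$ or $h(x;\theta^*)=2$. Because $P_x\cdot\tilde x=\sqrt D\|P_x\|^2\ge1$, in both cases $\beta_x\le2/n_0$.

By Eq. (3), a shared neuron satisfies $\|\dot u_i\|\le2\sum_{x\in S_+}\dot a_x$. By Eq. (8), the total norm of the shared neurons in $\theta^*$ is therefore at most
$$\frac{4n\,n_1}{n_0}\le m^{-3\zeta+o(1)}\le\frac{m^{-\zeta}}{\sqrt{D+1}}.$$
They contribute at most $m^{-\zeta}$ on any input.

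Neurons private to other examples contribute nothing on $x$. Hence $h(x;\theta^*)\ge2$ forces $\beta_x>0$, and so $h(x;\theta^*)=2$. Let $I_x$ be the set of neurons private to $x$ that are nonzero in $\theta^*$. They are equal positive multiples of $u_x$, and their total output on $x$ lies in $[2-m^{-\zeta},2]$. Since $u_x\cdot\tilde x=2$, this proves item 1.

**The exemplar neurons:** Each $u_x$ lies in $\mathcal C$, is round by Lemma B.4, and is independent of the other positive examples. By Lemma B.3, the probability that some $u_x$ is active on another positive example is at most $n^2m^{-1+o(1)}=o(1)$. Together with Lemma B.4, this proves item 2.

**Test performance:** If no exemplar neuron is active on $z$, then $N(z;\theta^*)\le-1+m^{-\zeta}<0$. By Lemma B.3,
$$\mu_+\big(N(z;\theta^*)\ge0\big)\le n\,m^{-1+o(1)}\le p\,m^{o(1)}\le p^{1-\zeta},$$
where the last step uses $m\le p^{-3/2}$. This proves item 3. □

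## C PROOF OF PROPOSITION 5.1

**The norm of a minimizer:** Consider a term with indicator vector $t_j$ and size $k_j$. Split the neuron $(t_j,2-k_j)$, whose norm is at most $k_j$, into $\lfloor rk_j/D\rfloor$ equal parts. Do this for all terms and set $c=-1$. Since $\sum_jk_j\le D$, this uses at most $r$ neurons. It gives a feasible point of Eq. (1) with squared norm at most $1+2D^2/r$.

W.h.p. the sample contains a negative example, which forces $c\le-1$ at every feasible point. A global minimizer thus has $-1.01\le c\le-1$ and $\sum_i\|u_i\|^2\le2D^2/r$. By Cauchy–Schwarz, $B:=\sum_i\|u_i\|\le2D$.

**A finite cover:** Let $v=Bu_i/\|u_i\|$ with probability $\|u_i\|/B$. Then $h(z)=\mathbb E\,\sigma(v\cdot\tilde z)$, and $0\le\sigma(v\cdot\tilde z)\le2D\sqrt{D+1}$. By Hoeffding's inequality and a union bound over the cube, some average of $O(D^4)$ such ReLUs is uniformly within $1/6$ of $h$.

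Round their parameters to multiples of $1/(6(D+1))$. We obtain a function $g$ that is uniformly within $1/3$ of $h$. It belongs to a family of size $\exp(O(D^5\ln D))$ that does not depend on the sample.

**The error bound:** For each $g$ in the family, let
$$W_g=\{z:f^*(z)=1,\ g(z)\le1.4\}\ \cup\ \{z:f^*(z)=-1,\ g(z)\ge0.6\}.$$
The minimizer has $h\ge2$ on $S_+$ and $h\le0.01$ on $S_-$. It has $h\le1.01$ on misclassified positive inputs and $h\ge1$ on misclassified negative inputs. For the function $g$ constructed above, $W_g$ therefore contains every misclassified input and no training point.

A fixed set of measure greater than $D^6/m$ misses the sample with probability at most $\exp(-D^6)$. A union bound over the family shows that w.h.p. every global minimizer has test error at most $D^6/m$. This is at most $p/D$ by Assumption 4.1. □
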